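# Secant Conditional Gradient Sliding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Second-order Conditional Gradient Sliding algorithm of Carderera and Pokutta minimizes a strongly convex function over a polytope with $\mathcal O(\log\log 1/\varepsilon)$ gradients. Its analysis needs strict complementarity and a Hessian oracle whose error is quadratic in the distance to the optimum. We show that this complexity is attainable without either assumption. Our projection-free algorithm uses $\log_{\tau_d}\ln(1/\varepsilon)$ gradients, plus an explicit number independent of $\varepsilon$, and $\mathcal O(\log 1/\varepsilon)$ linear minimizations. Here $d$ is the dimension of the optimal face and $\tau_d>1$ solves $\tau^{d+1}=\tau^d+1$. If a Hessian oracle with error $\mathcal O(\|x-x^*\|^\nu)$, $0\le\nu\le1$, is available, the order of convergence becomes $\max\{\tau_d,1+\nu\}$. We prove that no deterministic algorithm can guarantee an order above $\max\{\tau_{d-1},1+\nu\}$.

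## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}f(x),\tag{1.1}$$
where $\mathcal X\subset\mathbb R^n$ is a polytope with at least two vertices. The function $f$ is twice continuously differentiable near $\mathcal X$, and for all $x,y\in\mathcal X$,
$$0\prec\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|.\tag{1.2}$$
Gradients are expensive, and $\mathcal X$ is accessible only through a linear minimization oracle (LMO) that returns vertices.

Newton methods need few gradients, but each step is a constrained quadratic program. Conditional Gradient (CG) methods need only an LMO, but evaluate a gradient at every step. The *Second-order Conditional Gradient Sliding* (SOCGS) algorithm of Carderera and Pokutta (2020) combines the two, following the sliding idea of Lan and Zhou (2016). Their main theorem gives quadratic convergence in primal gap after a finite initial phase. The final phase costs $\mathcal O(\log\log1/\varepsilon)$ gradient and Hessian calls and $\mathcal O(\log(1/\varepsilon)\log\log1/\varepsilon)$ LMO calls.

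That theorem assumes strict complementarity and a Hessian oracle with relative error $\mathcal O(\|x-x^*\|^2)$. Its initial phase depends on the radius within which the optimal face is identified, which the constants in (1.2) do not control. Finite differences could replace the oracle, at about $n$ gradients per iteration. In typical CG applications, however, $n$ is large and the solution lies on a face of much smaller dimension.

### 1.1 Contributions and related work

Let $d$ be the dimension of the smallest face containing the minimizer $x^*$. Suppose the Hessian oracle has error $\mathcal O(\|x-x^*\|^\nu)$ with $\nu\in[0,1]$, where $\nu=0$ amounts to having no oracle. Let $\tau_d$ be the root greater than one of $\tau^d(\tau-1)=1$, and put
$$\rho_{d,\nu}=\max\{\tau_d,\,1+\nu\}.$$
Thus $\tau_0=2$, $\tau_1\approx1.618$, $\tau_2\approx1.466$, and $\ln\tau_d\sim(\ln d)/d$.

We present the *Secant Conditional Gradient Sliding* (SeCGS) algorithm. Without strict complementarity, it finds an $\varepsilon$-optimal point with at most
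$$\frac{\ln\ln(1/\varepsilon)}{\ln\rho_{d,\nu}}+\mathcal O\Big(\min\{d,1/\nu\}\,\frac L\mu\log M\Big)$$
gradients when $d\ge1$. Here $M$ is a crude bound on $n$ and the problem constants. No identification radius or complementarity gap appears, and $n$ enters only through $\log M$. For $\nu=1$ we recover quadratic convergence in primal gap under a weaker accuracy requirement than that of SOCGS.

We also prove a lower bound whose leading term has $\rho_{d-1,\nu}$ in place of $\rho_{d,\nu}$. Our leading constant is therefore exactly optimal when $1+\nu\ge\tau_{d-1}$, and within a factor $d/(d-1)$ of optimal for every $\nu$ and every $d\ge2$.

The closest work after SOCGS is that of Takahashi and Takeda (2026). They obtain local quadratic convergence over compact convex sets without strict complementarity, but they use exact Hessians and leave approximate ones to future work. Halbey et al. (2025) extend the global analysis of SOCGS and speed up its inner loop. Without Hessians, Halbey, Welzel and Pokutta (2026) use $\mathcal O(n\log(n/\varepsilon))$ gradients for general Lipschitz convex functions. Garber (2020) obtains a linear rate governed by $d$ under strict complementarity. We know of no earlier doubly logarithmic gradient bound for (1.1) governed by $d$.

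The number $\tau_n$ is classical. It is the order of Wolfe's (1959) secant method for $n$ equations when the iterates stay in general position (Ortega and Rheinboldt, 1970, §11.3). Gragg and Stewart (1976) and Burdakov (1983) give stabilized variants, and Brent (1973) obtains comparable efficiency with finite differences. The order $1+\nu$ is familiar from inexact Newton methods (Dembo et al., 1982). Our contribution on this side is to replace $n$ by $d$ in a possibly degenerate constrained problem, with feasible queries only and an explicit initial cost.

Two further ingredients have precedents. Our rounding step adapts the thresholding idea of Facchinei et al. (1998) to vertex weights. Our determinant exchange argument is the one used for barycentric spanners (Awerbuch and Kleinberg, 2008).

Limits on the order of convergence were proved for scalar equations by Brent, Winograd and Wolfe (1973), and studied for multivariate secant information by Jankowska (1979). Arjevani et al. (2019) prove an $\Omega(\log\log1/\varepsilon)$ bound with exact Hessians. Our lower bound is also a resisting-oracle argument, and it tracks the dependence on $d$ and $\nu$.

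## 2 Preliminaries

Norms are Euclidean or spectral unless marked otherwise. Let $\kappa=L/\mu$, let $G=\max_{\mathcal X}\|\nabla f\|$, and let $D$ be the diameter of $\mathcal X$. The *facial distance* $\delta>0$ is the least distance between a nonempty proper face and the convex hull of the vertices outside it. It equals the pyramidal width (Peña and Rodríguez, 2019). Constants hidden in $\mathcal O(\cdot)$ in numbered statements are absolute.

Let $\mathcal F^*$ be the smallest face containing $x^*$, let $U$ be its direction space, and let $d=\dim U$. The point $x^*$ minimizes $\langle\nabla f(x^*),\cdot\rangle$ over $\mathcal X$ and lies in the relative interior of $\mathcal F^*$. Hence
$$\langle\nabla f(x^*),a-v\rangle\le0\qquad(a\in\mathcal F^*,\ v\in\mathcal X).\tag{2.1}$$
Strict complementarity would require strict inequality for $v\notin\mathcal F^*$. We do not assume it.

### 2.1 The Conditional Gradients algorithm

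Every feasible point $x$ is stored as a convex combination of vertices. Those of positive weight form its *active set* $\mathcal S(x)$. For a differentiable function $q$, the *strong Wolfe gap*
$$w_q(x)=\max_{a\in\mathcal S(x),\,v\in\mathcal X}\langle\nabla q(x),a-v\rangle$$
costs one LMO call.

Given maximizing vertices $a,v$, the *Away-step Conditional Gradient* (ACG) algorithm chooses whichever of $v-x$ and $x-a$ has the smaller inner product with $\nabla q(x)$. It then performs an exact line search over the steps that keep all weights nonnegative. We apply ACG only to quadratics, so it makes no calls to $f$.

The next two lemmas are essentially due to Peña and Rodríguez (2019) and Lacoste-Julien and Jaggi (2015). Appendix A proves them in the form we need.

**Lemma 2.1.** *Let $x\in\mathcal X$ have weight vector $\lambda$.*

*(a) Every $u\in\mathcal X$ has a weight vector $\lambda'$ with $\frac12\|\lambda-\lambda'\|_1\le\|x-u\|/\delta$.*

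*(b) If $q$ is $\mu_q$-strongly convex with minimizer $u$ over $\mathcal X$, then*
$$\|x-u\|\le\frac{w_q(x)}{\mu_q\delta},\qquad q(x)-q(u)\le\min\Big\{w_q(x),\frac{w_q(x)^2}{2\mu_q\delta^2}\Big\}.$$

**Lemma 2.2.** *Let $q$ be quadratic with $0\prec\mu_qI\preceq\nabla^2q\preceq L_qI$, and let $\chi=(L_q/\mu_q)(D/\delta)^2$. For any $\xi>0$, ACG started at $z_0$ reaches a point with $w_q\le\xi$ within*
$$\mathcal O\big(|\mathcal S(z_0)|+\chi\log(2+\chi\,w_q(z_0)/\xi)\big)$$
*LMO calls.*

### 2.2 Projected Variable-Metric algorithms

A Projected Variable-Metric (PVM) step minimizes over $\mathcal X$ the model
$$\hat f_k(x)=\langle\nabla f(x_k),x-x_k\rangle+\tfrac12\langle x-x_k,B_k(x-x_k)\rangle.$$
To choose $B_k$ we may consult an oracle $\Omega$.

**Assumption 1 (Accuracy exponent).** For some $\nu\in[0,1]$ and $\omega\ge0$, the matrix $\Omega(x)$ is symmetric and
$$\|\Omega(x)-\nabla^2f(x)\|\le\omega\|x-x^*\|^\nu\qquad(x\in\mathcal X),$$
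with the convention $0^0=1$.

**Remark 2.3.** For $\nu=0$ this assumes nothing: take $\Omega\equiv LI$ and $\omega=L$. The SOCGS oracle satisfies $\eta^{-1}\Omega(x)\preceq\nabla^2f(x)\preceq\eta\,\Omega(x)$ with $\eta-1\le\omega'\|x-x^*\|^2$. This implies Assumption 1 with $\nu=1$ and $\omega=\omega'LD$.

From now on Assumption 1 is in force, and we fix
$$M\ge\max\{4,\ n+1,\ L,\ 1/\mu,\ L_2,\ \omega,\ G,\ D,\ 1/\delta\},\qquad\Lambda=M^4.$$

## 3 Secant Conditional Gradient Sliding Algorithm

Learning the Hessian from gradient differences raises two difficulties.

1. Without strict complementarity, PVM steps can leave $\mathcal F^*$ arbitrarily close to $x^*$. We would then have to learn the Hessian in more than $d$ directions.
2. The steps may be nearly linearly dependent, and the constraints limit our freedom to correct this.

We resolve the first by rounding. Near $x^*$, a vertex whose weight is large compared with the current error must belong to $\mathcal F^*$. Deleting the other vertices moves the point into $\mathcal F^*$, although we do not know that face.

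> **Algorithm 1:** $\mathrm{Round}(x,t)$
> 1. Rewrite $x$ with an affinely independent active set (Carathéodory reduction).
> 2. Delete every vertex of weight at most $Mt$, rescale the remaining weights to sum to one, and return the resulting point.

> **Algorithm 2:** $\mathrm{Refine}(y,t,t')$
> 1. Set $u\leftarrow y$ and $\xi\leftarrow t'/(2\kappa\Lambda)$.
> 2. Repeat $\lceil\kappa\ln(2\Lambda t/t')\rceil$ times: run ACG from $y$ on $q(z)=\langle\nabla f(u),z\rangle+\frac L2\|z-u\|^2$ until $M^2w_q(z)\le\xi$, and set $u\leftarrow z$.
> 3. Return $\mathrm{Round}(u,t'/\Lambda)$.

**Lemma 3.1.** *(a) If $\|x-x^*\|\le t\le1/\Lambda$, then $\mathrm{Round}(x,t)$ lies in $\mathcal F^*$, has at most $d+1$ active vertices, and is within $\Lambda t$ of $x^*$.*

*(b) If $\|y-x^*\|\le t$ and $0<t'\le\min\{t,1\}$, then $\mathrm{Refine}(y,t,t')$ lies in $\mathcal F^*$, has at most $d+1$ active vertices, and is within $t'$ of $x^*$.*

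For the second difficulty, we record how well the Hessian is known in each direction. Put $s_j=x_{j+1}-x_j$ and $r_j=M^2w_f(x_j)$. By Lemma 2.1, $r_j$ bounds both $\|x_j-x^*\|$ and the primal gap. We take $B_k$ to be any symmetric matrix $B$ satisfying
$$\begin{gathered}\mu I\preceq B\preceq LI,\qquad\|B-\Omega(x_k)\|\le2Mr_k^\nu,\\ \|Bs_j-(\nabla f(x_{j+1})-\nabla f(x_j))\|\le Mr_j^2\quad(j<k).\end{gathered}\tag{3.1}$$
The remaining uncertainty is measured by
$$|u|_k=\min_{c\in\mathbb R^k}\Big\{r_k^\nu\Big\|u-\sum_{j<k}c_js_j\Big\|+\sum_{j<k}|c_j|r_j^2\Big\},\qquad\sigma_k(x)=|x-x_k|_k+r_k^2.\tag{3.2}$$

> **Algorithm 3: SeCGS**
>
> Input: a vertex $x$, the numbers $\mu,L,\nu,M$, and a tolerance $\varepsilon\ge0$.
>
> Set $x_0\leftarrow\mathrm{Refine}(x,M,\Lambda^{-10})$. For $k=0,1,\dots$:
> 1. Evaluate $\nabla f(x_k)$ and $r_k$. If $r_k\le\varepsilon$, return $x_k$.
> 2. Choose $B_k$ satisfying (3.1).
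> 3. Run ACG from $x_k$ on $\hat f_k$ until its iterate $\tilde x$ satisfies $2M^2w_{\hat f_k}(\tilde x)\le\sigma_k(\tilde x)$. Set $\tilde\sigma\leftarrow\sigma_k(\tilde x)$.
> 4. Set $y\leftarrow\mathrm{Round}(\tilde x,\Lambda\tilde\sigma)$.
> 5. If $\tilde\sigma\le\Lambda^{-4}r_k$ and $\tilde\sigma\le\Lambda^4\sigma_k(y)$, set $x_{k+1}\leftarrow y$.
> 6. Otherwise set $x_{k+1}\leftarrow\mathrm{Refine}(y,\Lambda^2\tilde\sigma,\Lambda^{-4}\tilde\sigma)$.

The first test in Line 5 checks that the step makes progress. The second checks that rounding has not removed its informative part. An iteration passing both costs one gradient.

**Remark 3.2 (Cost model).** We count oracle calls in exact arithmetic. Finding $B_k$ is a semidefinite feasibility problem, and evaluating (3.2) is a second-order cone program. Solving them takes no further oracle calls. The powers of $M$ have not been optimized, and we make no claim about running time.

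### 3.1 Global convergence

Every iterate lies in the optimal face, and every iteration contracts the error bound.

**Theorem 3.3.** *Algorithm 3 is well defined. Its iterates satisfy $x_k\in\mathcal F^*$ and $\|x_k-x^*\|\le r_k\le\Lambda\|x_k-x^*\|$. Moreover, $r_0\le\Lambda^{-9}$ and*
$$r_{k+1}\le\min\big\{r_k/\Lambda,\ \ \Lambda^5r_k^{1+\nu},\ \ \Lambda^7\sigma_k(x_{k+1})\big\}.\tag{3.3}$$

If $d=0$, then $x_0=x^*$. We assume $d\ge1$ from here on.

### 3.2 Local convergence

By the last bound in (3.3), the error can stay large only if the step points in an uncertain direction. That step then reduces the uncertainty in its own direction. Since all steps lie in $U$, a determinant argument limits how often this can happen, with no general position assumption.

**Lemma 3.4.** *For $k\ge d$, the iterates satisfy*
$$\Lambda^8r_k\le\Lambda^{9d}\prod_{0\le j<k-d}(\Lambda^8r_j).$$

**Theorem 3.5 (Superlinear convergence in primal gap).** *For every instance of (1.1) and every $\nu\in[0,1]$ for which Assumption 1 holds, the iterates of SeCGS satisfy, from $k=0$ on,*
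$$f(x_k)-f(x^*)\le r_k\le\exp\big(-\tau_d^{\,k-12d}\big)$$
*and*
$$f(x_{k+1})-f(x^*)\le M^{60}\big(f(x_k)-f(x^*)\big)^{1+\nu}.$$
*If $\nu>0$, then also $r_k\le\exp(-(1+\nu)^{k-5/\nu})$.*

The first bound needs no Hessian oracle. With the SOCGS oracle, the second gives quadratic convergence in primal gap.

### 3.3 Complexity analysis

Let $m=\min\{d,1/\nu\}$, with $1/0=\infty$. The expensive branch of the algorithm is rarely taken.

**Lemma 3.6.** *Line 6 is executed at most $6m$ times.*

**Theorem 3.7 (Oracle complexity).** *For $0<\varepsilon<1/3$, SeCGS returns an $\varepsilon$-optimal point after*
$$N\le\frac{\ln\ln(1/\varepsilon)}{\ln\rho_{d,\nu}}+\mathcal O(m\kappa\log M)$$
*gradient calls, all at feasible points. It calls $\Omega$ only at these points, and it makes*
$$\mathcal O\Big(\kappa\frac{D^2}{\delta^2}\log\frac1\varepsilon+N\Big(d+\kappa\frac{D^2}{\delta^2}\log M\Big)\Big)$$
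*LMO calls.*

| Algorithm | Strict complementarity | Hessian error | Gradient calls | LMO calls |
|---|---|---|---|---|
| SOCGS | needed | $\mathcal O(\Vert x-x^*\Vert^2)$ | $\mathcal O(\log\log\frac1\varepsilon)$ | $\mathcal O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ |
| SeCGS, $\nu=1$ | not needed | $\mathcal O(\Vert x-x^*\Vert)$ | $\log_2\ln\frac1\varepsilon+\mathcal O(1)$ | $\mathcal O(\log\frac1\varepsilon)$ |
| SeCGS, $\nu=0$ | not needed | no oracle | $\log_{\tau_d}\ln\frac1\varepsilon+\mathcal O(1)$ | $\mathcal O(\log\frac1\varepsilon)$ |

*Table 1: Upper bounds for a fixed instance as $\varepsilon\to0$.*

**Remark 3.8 (Unknown constants).** The explicit bounds require $\mu$, $L$ and $M$ as input, but the leading term in $N$ does not. Run the algorithm with $M=L=1/\mu=\max\{4,(\ln\ln1/\varepsilon)^{1/3}\}$, and switch to plain CG if a step is undefined or $r_{k+1}>r_k/\Lambda$. The stopping test certifies the output whether or not these guesses are valid. For a fixed instance they are valid once $\varepsilon$ is small. We then use $(1+o(1))\ln\ln(1/\varepsilon)/\ln\rho_{d,\nu}$ gradients and $o(\log(1/\varepsilon)\log\log1/\varepsilon)$ LMO calls.

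For the lower bound, a query at $x$ returns $f(x)$, $\nabla f(x)$ and $\Omega(x)$. The algorithm knows $\mathcal X$, may query anywhere, and has unlimited memory and computation. Its output counts as a further query.

**Theorem 3.9 (Lower bound).** *For every $d\ge1$ there is a constant $C_d$ with the following property. For every $\nu\in[0,1]$ and every deterministic algorithm, there are a function $f$ and an oracle $\Omega$ such that:*

- *(1.2) and Assumption 1 hold on $\mathbb R^d$ with $\mu=1/2$, $L=2$ and $L_2=\omega=1$;*
- *$x^*$ lies in the interior of $\mathcal X=[-1,1]^d$;*
- *for all $k\ge1$, the $k$-th query satisfies $f(x_k)-f(x^*)\ge\exp(-C_d\,\rho_{d-1,\nu}^{\,k})$.*

On this single instance, accuracy $\varepsilon$ requires at least $(\ln\ln(1/\varepsilon)-\ln C_d)/\ln\rho_{d-1,\nu}$ queries. Lemma C.2 gives the comparison with Theorem 3.7 stated in Section 1.1. In particular, the optimal coefficient of $\ln\ln(1/\varepsilon)$ without Hessians is asymptotic to $d/\ln d$. For $d\ge2$, order two per query can be guaranteed if and only if $\nu=1$.

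## Conclusion

Doubly logarithmic gradient complexity over polytopes requires neither strict complementarity nor second-order information. The attainable order is governed by the dimension of the optimal face and the accuracy exponent of the Hessian oracle. It lies between $\rho_{d,\nu}$ and $\rho_{d-1,\nu}$. We have not determined its exact value when these differ, and our lower bound does not cover randomized algorithms.

# Supplementary material

**Outline.** Appendix A treats ACG, rounding and refinement. Appendix B analyzes one PVM step. Appendix C proves the convergence and complexity results, and Appendix D proves the lower bound.

## A The Conditional Gradients algorithm

**Proof of Lemma 2.1.** (a) Choose a weight vector $\lambda'$ of $u$ minimizing $\theta=\frac12\|\lambda-\lambda'\|_1$. We may assume $\theta>0$. Write $\lambda-\lambda'=\theta(\alpha-\beta)$, where $\alpha,\beta$ are probability vectors with disjoint supports, representing points $a,b$. Then $x-u=\theta(a-b)$ and $\lambda-\theta\alpha\ge0$.

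Let $F$ be the smallest face containing $b$. Since $b$ lies in its relative interior, $b$ has a weight vector $\beta'$ that is positive on every vertex of $F$. The vector $\lambda-\theta\alpha+\theta\beta'$ also represents $u$, so minimality forces $\|\alpha-\beta'\|_1=2$. The support of $\alpha$ therefore avoids $F$, and $\|a-b\|\ge\delta$.

(b) The support of $\alpha$ lies in $\mathcal S(x)$, so
$$\langle\nabla q(x),x-u\rangle\le\theta\,w_q(x)\le w_q(x)\min\{1,\|x-u\|/\delta\}.$$
By strong convexity and optimality of $u$, the left side is at least $\mu_q\|x-u\|^2$. It is also at least $q(x)-q(u)+\frac{\mu_q}2\|x-u\|^2$. The claims follow, the last by maximizing over $\|x-u\|$. ∎

**Proof of Lemma 2.2.** Consider a step with primal gap $h$ and strong Wolfe gap $w>\xi$. The chosen direction has length at most $D$ and descent slope at least $\max\{w/2,h\}$. There are three cases.

- The line search is not truncated. Then $q$ decreases by at least $w^2/(8L_qD^2)$, which is at least $h/(4\chi)$ by Lemma 2.1.
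- A step towards $v$ is truncated at step size one. Then $q$ decreases by at least half the slope, hence by at least $\max\{w/4,h/2\}$.
- An away step is truncated. Then $q$ does not increase and a vertex leaves the active set.

A step of the first two kinds multiplies $h$ by at most $1-1/(4\chi)$, and starts from $h\ge\min\{\xi^2/(8L_qD^2),\xi/4\}$. Put $w_0=w_q(z_0)$. By Lemma 2.1, the initial primal gap exceeds this threshold by a factor at most $\max\{4\chi(w_0/\xi)^2,4w_0/\xi\}$. So there are $\mathcal O(\chi\log(2+\chi w_0/\xi))$ such steps. Each adds at most one vertex, so steps of the third kind outnumber them by at most $|\mathcal S(z_0)|$. ∎

**Proof of Lemma 3.1.** (a) Every weight vector of $x^*$ vanishes outside $\mathcal F^*$. By Lemma 2.1(a), each vertex outside $\mathcal F^*$ has weight at most $t/\delta\le Mt$ in $x$, and is deleted. The total deleted weight is at most $(n+1)Mt\le M^2t<1$. Hence the output is defined, and its distance from $x^*$ is at most $t+DM^2t\le\Lambda t$. Its active vertices are affinely independent and lie in $\mathcal F^*$.

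(b) The minimizer $T(u)$ of $q$ is the projection of $u-\nabla f(u)/L$ onto $\mathcal X$, and $T(x^*)=x^*$. Nonexpansiveness of the projection and (1.2) give $\|T(u)-x^*\|\le(1-1/\kappa)\|u-x^*\|$. By Lemma 2.1(b), ACG returns a point within $\xi$ of $T(u)$. After $j$ repetitions,
$$\|u-x^*\|\le(1-1/\kappa)^jt+\kappa\xi.\tag{A.1}$$
At the end this is at most $t'/\Lambda$, and (a) applies. ∎

We record two consequences of (2.1). The active vertices of a point $y\in\mathcal F^*$ lie in $\mathcal F^*$, and $\langle\nabla f(x^*),y-x^*\rangle=0$. Hence, for such $y$ and any differentiable $q$,
$$w_q(y)\le D\|\nabla q(y)-\nabla f(x^*)\|,\tag{A.2}$$
$$\tfrac\mu2\|y-x^*\|^2\le f(y)-f(x^*)\le\tfrac L2\|y-x^*\|^2.\tag{A.3}$$

## B Projected Variable-Metric steps

Suppose $1\ge r_0\ge\dots\ge r_k>0$. Then $|\cdot|_k$ is a norm with $|u|_k\le r_k^\nu\|u\|\le\|u\|$, so $\sigma_k$ is $1$-Lipschitz. If also $r_{k+1}\le r_k$, then (3.2) gives
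$$|\cdot|_{k+1}\le|\cdot|_k,\qquad|s_k|_{k+1}\le r_k^2.\tag{B.1}$$
Within iteration $k$, let $\hat x$ be the exact minimizer of $\hat f_k$ over $\mathcal X$. Write $\hat\sigma=\sigma_k(\hat x)$ and $\sigma^*=\sigma_k(x^*)$.

**Lemma B.1.** *If $1\ge r_0\ge\dots\ge r_k>0$, then (3.1) is feasible. Line 3 stops no later than the first iterate with $3M^2w_{\hat f_k}\le\hat\sigma$, and its output satisfies*
$$\|\tilde x-x^*\|\le\Lambda\tilde\sigma,\qquad\tilde\sigma\le2\hat\sigma,\qquad\tilde\sigma\le\Lambda\sigma^*.$$

*Proof.* Let $H=\nabla^2f(x^*)$, and let $f_*$ be the second-order Taylor polynomial of $f$ at $x^*$. Its minimizer over $\mathcal X$ is $x^*$. By (1.2),
$$\|\nabla f(x_j)-\nabla f_*(x_j)\|\le Mr_j^2/2\qquad(j\le k).$$
Using this at $j$ and $j+1$ shows that $H$ satisfies the secant constraints in (3.1). Also $\|H-\Omega(x_k)\|\le L_2r_k+\omega r_k^\nu\le2Mr_k^\nu$. So $H$ is feasible.

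It follows that $\|B_k-H\|\le4Mr_k^\nu$ and $\|(B_k-H)s_j\|\le2Mr_j^2$ for $j<k$. By (3.2), $\|(B_k-H)u\|\le4M|u|_k$ for every $u$. Therefore, for every $x$,
$$\|\nabla\hat f_k(x)-\nabla f_*(x)\|\le\|(B_k-H)(x-x_k)\|+Mr_k^2/2\le4M\sigma_k(x).$$

If $\mu$-strongly convex functions $p,q$ have minimizers $a,b$ over $\mathcal X$, their optimality conditions give
$$\mu\|a-b\|^2\le\langle\nabla q(a)-\nabla q(b),a-b\rangle\le\langle\nabla q(a)-\nabla p(a),a-b\rangle.$$
Applying this to $\hat f_k$ and $f_*$ in both orders yields
$$\|\hat x-x^*\|\le4M^2\min\{\hat\sigma,\sigma^*\}.\tag{B.2}$$

By Lemma 2.1, each ACG iterate $z$ satisfies
$$|\sigma_k(z)-\hat\sigma|\le\|z-\hat x\|\le M^2w_{\hat f_k}(z).$$
This proves the stopping claim. The loop is finite by Lemma 2.2, because $\hat\sigma\ge r_k^2>0$.

At the output, $\|\tilde x-\hat x\|\le\tilde\sigma/2$, so $\tilde\sigma/2\le\hat\sigma\le3\tilde\sigma/2$. Now (B.2) gives $\|\tilde x-x^*\|\le7M^2\tilde\sigma$ and $\tilde\sigma\le2(1+4M^2)\sigma^*$. Both coefficients are at most $\Lambda$. ∎

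## C Secant Conditional Gradient Sliding

### C.1 Global convergence

**Proof of Theorem 3.3.** For $x_k\in\mathcal F^*$, Lemma 2.1 and (A.2) give $\|x_k-x^*\|\le r_k\le\Lambda\|x_k-x^*\|$. By Lemma 3.1, $x_0\in\mathcal F^*$ and $r_0\le\Lambda^{-9}$.

Suppose the claims hold up to $x_k$ and $r_k>0$. Then $\sigma^*\le r_k^{1+\nu}+r_k^2\le2r_k^{1+\nu}$. By Lemma B.1,
$$\tilde\sigma\le\Lambda\sigma^*\le2\Lambda r_k^{1+\nu}\le\Lambda^{-7}.$$
Lemma 3.1(a) therefore applies in Line 4, giving $y\in\mathcal F^*$ and $\|y-x^*\|\le\Lambda^2\tilde\sigma$. Part (b) then applies in Line 6. In either branch, $x_{k+1}\in\mathcal F^*$ and
$$r_{k+1}\le\Lambda^3\tilde\sigma\le\Lambda^5r_k^{1+\nu}.\tag{C.1}$$

If Line 5 accepts $y$, its two tests and (C.1) give the other two bounds in (3.3). Otherwise $\|x_{k+1}-x^*\|\le\Lambda^{-4}\tilde\sigma\le\Lambda^{-3}\sigma^*$. Then $r_{k+1}\le\Lambda^{-2}\sigma^*\le r_k/\Lambda$, and $\sigma_k(x_{k+1})\ge\sigma^*/2\ge r_{k+1}$. ∎

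### C.2 Local convergence

For a norm $P$ on $U$, define
$$\Delta(P)=\max\{|\det(u_1,\dots,u_d)|:u_i\in U,\ P(u_i)\le1\},$$
with determinants taken in an orthonormal basis of $U$. By Hadamard's inequality, $\Delta(c\|\cdot\|)=c^{-d}$.

**Lemma C.1.** *If $P'\le P$ are norms on $U$, then $\Delta(P')\ge\Delta(P)$, and*
$$P(u)\le d\,\frac{\Delta(P')}{\Delta(P)}\,P'(u)\qquad(u\in U).$$

*Proof.* The first claim holds because the unit balls are nested. For the second, scale so that $P'(u)=1$, and write $u=\sum c_iu_i$ in a basis attaining $\Delta(P)$. Replacing $u_i$ by $u$ shows that $|c_i|\Delta(P)\le\Delta(P')$. Finally, $P(u)\le\sum|c_i|$. ∎

**Proof of Lemma 3.4.** Let $P_k$ be the norm on $U$ obtained from (3.2) by replacing $r_k^\nu$ with $1$. Then $|\cdot|_k\le P_k$ on $U$, $P_{k+1}\le P_k$, and $P_{k+1}(s_k)\le r_k^2$. Put $\Delta_k=\Delta(P_k)$, so $\Delta_0=1$.

By (3.3), Lemma C.1 and $d+1\le\Lambda$,
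$$r_{j+1}\le\Lambda^7\big(P_j(s_j)+r_j^2\big)\le\Lambda^8r_j^2\,\frac{\Delta_{j+1}}{\Delta_j}.$$
Multiplying over $j<k$ gives
$$r_k\le r_0\,\Delta_k\prod_{j<k}(\Lambda^8r_j).\tag{C.2}$$

All $s_j$ lie in $U$. The unit ball of $P_k$ is thus the convex hull of the Euclidean unit ball of $U$ and the points $\pm s_j/r_j^2$, $j<k$. Since $|\det|$ is convex in each argument, $\Delta_k$ is attained at such generators, with no index $j$ used twice. We have $\|s_j\|/r_j^2\le2/r_j$, and these bounds exceed one and increase with $j$. Hadamard's inequality gives
$$\Delta_k\le\prod_{j=k-d}^{k-1}\frac2{r_j}.$$
Substitute this into (C.2), and use $\Lambda^8r_0\le1$ and $2\Lambda^8\le\Lambda^9$. ∎

**Proof of Theorem 3.5.** The bounds on $r_k$ are trivial if $r_k=0$. Otherwise define $a_k$ by $\Lambda^8r_k=\Lambda^{-a_k}$, so that $a_k\ge k+1$. Put $A_k=\sum_{j<k}a_j-9d$. For $k\ge d$, Lemma 3.4 says $a_k\ge A_{k-d}$, and hence
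$$A_{k+1}\ge A_k+A_{k-d}.$$
We have $A_k\ge1$ for $9d+1\le k\le10d+1$. Since $\tau_d=1+\tau_d^{-d}$, induction gives $A_k\ge\tau_d^{k-10d-1}$ for all $k\ge9d+1$. Thus $a_k\ge\tau_d^{k-12d}$ for $k\ge10d+1$. For smaller $k$ this follows from $a_k\ge1$. The first bound is proved.

Write $h_k=f(x_k)-f(x^*)$. By (A.3) and Theorem 3.3, $r_k^2\le2M\Lambda^2h_k$. Therefore
$$h_{k+1}\le\tfrac M2\Lambda^{10}r_k^{2(1+\nu)}\le2M^3\Lambda^{14}h_k^{1+\nu}\le M^{60}h_k^{1+\nu}.$$

Finally, let $\nu>0$ and $b_k=\log_\Lambda(1/r_k)\ge k+9$. By (3.3), $b_{k+1}-5/\nu\ge(1+\nu)(b_k-5/\nu)$. At $k=\lfloor5/\nu\rfloor$ we have $b_k-5/\nu\ge1$. Hence $b_k\ge(1+\nu)^{k-5/\nu}$ from that index on, and trivially before it. ∎

### C.3 Complexity analysis

**Proof of Lemma 3.6.** Suppose Line 6 is executed at iteration $k$. Then there is $p\in\mathcal F^*$ with
$$\sigma_k(p)\le\Lambda^{-4}\tilde\sigma,\qquad\|p-x^*\|\le\Lambda^4\tilde\sigma.$$
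Indeed, if the second test fails, take $p=y$. If the first fails, take $p=x_k$; then $r_k<\Lambda^4\tilde\sigma$ and $\sigma_k(x_k)=r_k^2\le\Lambda^{-5}\tilde\sigma$.

Put $u=x^*-p\in U$. By Lemma B.1 and (B.1),
$$|u|_k\ge\sigma^*-\sigma_k(p)\ge\frac{\tilde\sigma}{2\Lambda},$$
$$|u|_{k+1}\le\|x^*-x_{k+1}\|+r_k^2+|x_k-p|_k\le2\Lambda^{-4}\tilde\sigma.$$

Consider the nonincreasing sequence of norms $Q_j=\max\{|\cdot|_j,\Lambda^{-8}\|\cdot\|\}$ on $U$. They satisfy $1\le\Delta(Q_j)\le\Lambda^{8d}$. Since $\|u\|\le\Lambda^4\tilde\sigma$, the estimates above give $Q_k(u)/Q_{k+1}(u)\ge\Lambda^3/4$. By Lemma C.1,
$$\frac{\Delta(Q_{k+1})}{\Delta(Q_k)}\ge\frac{\Lambda^3}{4d}\ge\Lambda^2.$$
This can happen at most $4d$ times.

The same vector gives $r_k^\nu\ge|u|_k/\|u\|\ge\Lambda^{-6}$. As $r_k\le\Lambda^{-k-9}$, we get $(k+9)\nu\le6$. At most $6/\nu$ indices satisfy this. ∎

**Lemma C.2.** *For $d\ge1$,*
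$$\frac d{2\ln(d+1)}\le\tau_d^d=\frac1{\tau_d-1}\le d+1,\qquad(d-1)\ln\tau_{d-1}\le d\ln\tau_d.$$
*In particular, $\ln\tau_d\sim(\ln d)/d$.*

*Proof.* We have $\tau_d^d-1=(\tau_d-1)\sum_{i<d}\tau_d^i\le d$. Since $\tau_d\le2$, it follows that $\tau_d-1\le2\ln\tau_d\le2\ln(d+1)/d$. The defining equation shows that $\tau_d$ decreases with $d$, so $\tau_d^d=1/(\tau_d-1)$ increases. ∎

**Proof of Theorem 3.7.** Let $K$ be the first index with $r_K\le\varepsilon$, and put $\ell=\ln\ln(1/\varepsilon)$. We combine Theorem 3.5 with Lemma C.2.

- If $1+\nu\le\tau_d$, then $K\le12d+1+\ell/\ln\tau_d$. Here $d\nu\le2\ln(d+1)$, so $d=\mathcal O(m\log M)$.
- If $1+\nu>\tau_d$, then $K\le5/\nu+1+\ell/\ln(1+\nu)$. Here $1/\nu\le d+1$, so $1/\nu\le2m$.

Line 1 uses $K+1$ gradients in total. There are at most $6m+1$ calls to Refine, each using $\mathcal O(\kappa\log M)$ gradients. This bounds $N$.

For the LMO calls, first consider Refine. In Line 6 we have $y\in\mathcal F^*$, and $\|u-x^*\|\le2t$ by (A.1). Hence (A.2) gives $w_q(y)\le5DLt$. In the initial call, $y$ is a vertex and $w_q(y)\le D(G+LD)$. In both cases the initial gap exceeds the tolerance by a factor at most $M^{\mathcal O(1)}$. By Lemma 2.2, each gradient in Refine is accompanied by $\mathcal O(d+(D/\delta)^2\log M)$ LMO calls.

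Line 3 starts with gap $r_k/M^2$ and stops at the latest when the gap is at most $\hat\sigma/(3M^2)$. By Lemma B.1 and (C.1), $\hat\sigma\ge\max\{r_k^2,\ r_{k+1}/(2\Lambda^3)\}$. Lines 1 and 3 therefore use
$$\mathcal O\Big(d+\kappa\frac{D^2}{\delta^2}\Big(\log M+\log\frac{r_k}{\max\{r_{k+1},r_k^2\}}\Big)\Big)$$
LMO calls. For $k\le K-2$, bound the last logarithm by $\log(r_k/r_{k+1})$. These terms sum to at most $\log(1/r_{K-1})\le\log(1/\varepsilon)$. For $k=K-1$ the logarithm is at most $\log(1/r_{K-1})$ as well. Summing proves the claim. ∎

## D Lower bound

**Proof of Theorem 3.9.** Before answering each query, we perturb the function so that its minimizer moves away from a hyperplane through the last $d$ queries. The perturbation preserves all earlier values and gradients. If the algorithm stops, we regard it as querying its output forever.

*Parameters.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one near the origin and vanishes outside the open unit ball. By the product rule, there is $C\ge1$ with the following property. If $\pi$ is a polynomial of degree at most two and
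$$|\pi(c)|\le\eta R^2,\qquad\|\nabla\pi(c)\|\le2\eta R,\qquad\|\nabla^2\pi\|\le\eta,\tag{D.1}$$
then the $i$-th derivative of $\psi((\cdot-c)/R)\,\pi$ has norm at most $C\eta R^{2-i}$ everywhere, for $0\le i\le3$.

Put $\beta=1/(100C)$ and $t_j=1$ for $j\le0$. For $k\ge0$, define
$$\eta_k=\beta2^{-k}\min\{t_{k-d+1},t_k^\nu\},\qquad t_{k+1}=\eta_kt_k/2,\qquad R_k=t_{k-d+1}/2.$$
Then $t_{k+1}\le t_k/200$ and $t_k\le2R_k$.

*Invariants.* We construct $f_0=\frac12\|\cdot\|^2$ and $f_{k+1}=f_k+\phi_k$, where
$$\phi_k=\psi((\cdot-c_k)/R_k)\,\pi_k,$$
$c_k$ is the minimizer of $f_k$ on $\mathbb R^d$, and $\pi_k$ satisfies (D.1) for $(c_k,\eta_k,R_k)$. This ensures
$$\|\nabla^2\phi_k\|\le2^{-k}t_k^\nu/100,\qquad\|\nabla^3\phi_k\|\le2^{-k}/50.\tag{D.2}$$
In particular, $\frac12I\preceq\nabla^2f_k\preceq2I$ for all $k$.

Query $x_k$ is answered with the value, gradient and Hessian of $f_k$. At a repeated point we return the earlier Hessian answer. Let $\mathcal A_k$ be the affine hull of the last $\min\{k,d-1\}$ of the queries $x_1,\dots,x_k$; the empty set is at infinite distance from every point. For $k\ge1$ we maintain
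$$\operatorname{dist}(c_k,\mathcal A_k\cup\{x_k\})\ge t_k,\qquad\|c_k-c_{k-1}\|\le4t_k.\tag{D.3}$$
Since $\sum_{i>j}4t_i\le t_j/2$, these imply
$$\|c_k-x_j\|\ge t_j/2\qquad(1\le j\le k).\tag{D.4}$$

*Inductive step.* Given $x_{k+1}$, choose a hyperplane containing $\mathcal A_k$ and $x_{k+1}$. One exists because at most $d$ points are involved. Let $v$ be its unit normal, oriented so that $\langle v,c_k-x_{k+1}\rangle\le0$.

If $\operatorname{dist}(c_k,\mathcal A_k)\ge R_k$, set
$$\pi_k(x)=\eta_kt_k\langle v,x-c_k\rangle.$$
The cutoff makes $\phi_k$ and its gradient vanish on $\mathcal A_k$.

Otherwise let $p$ be the projection of $c_k$ onto $\mathcal A_k$, and let $z=c_k-p$. Then $t_k\le\|z\|<R_k$. Both $z$ and $v$ lie in the orthogonal complement $W$ of the direction space of $\mathcal A_k$. Let $E$ vanish on $W^\perp$ and act on $W$ as a reflection, or the identity, taking $z/\|z\|$ to $v$. This matrix is symmetric and has norm one. Set
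$$\pi_k(x)=\frac{\eta_kt_k}{2\|z\|}\langle x-p,E(x-p)\rangle.$$
This polynomial and its gradient vanish on $\mathcal A_k$, so the same holds for $\phi_k$.

In both cases (D.1) holds and $\nabla\pi_k(c_k)=2t_{k+1}v$. By (D.4), the older queries $x_j$ with $j\le k-d+1$ are at distance at least $R_k$ from $c_k$. Hence $\phi_k$ and $\nabla\phi_k$ vanish at all of $x_1,\dots,x_k$.

Let $\bar H$ be the average of $\nabla^2f_{k+1}$ over the segment from $c_k$ to $c_{k+1}$. Since $\nabla f_{k+1}(c_k)=2t_{k+1}v$,
$$c_{k+1}-c_k=-2t_{k+1}\bar H^{-1}v,\qquad\tfrac12I\preceq\bar H^{-1}\preceq2I.$$
Thus $\|c_{k+1}-c_k\|\le4t_{k+1}$ and $\langle v,c_{k+1}-x_{k+1}\rangle\le-t_{k+1}$. The hyperplane contains $\mathcal A_{k+1}$ and $x_{k+1}$, so (D.3) holds at $k+1$.

*The limit instance.* The series $\sum\phi_k$ converges uniformly together with its first two derivatives. By (D.2), $f=\lim f_k$ satisfies (1.2) with the stated constants. Its minimizer is $x^*=\lim c_k$. By (D.3) and (D.4), $\|x^*\|\le1/2$ and $\|x_j-x^*\|\ge t_j/2$ for all $j\ge1$.

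Every value and gradient returned is correct for $f$. Moreover,
$$\|\nabla^2f_j(x_j)-\nabla^2f(x_j)\|\le t_j^\nu/50\le\|x_j-x^*\|^\nu.$$
Define $\Omega$ by our answers at queried points, and as $\nabla^2f$ elsewhere. It satisfies Assumption 1 with $\omega=1$.

*The rate.* Put $b_k=\ln(1/t_k)$, $\gamma_k=\ln(2^{k+1}/\beta)$ and $\rho=\rho_{d-1,\nu}$. Then $b_j=0$ for $j\le0$, and
$$b_{k+1}=b_k+\max\{b_{k-d+1},\nu b_k\}+\gamma_k.$$
Since $\rho\ge1+\max\{\rho^{-(d-1)},\nu\}$, induction gives
$$b_k\le\rho^k\sum_{0\le j<k}\gamma_j\rho^{-j-1}.$$
The sum is bounded in terms of $d$ alone, because $\rho\ge\tau_{d-1}>1$ and $\gamma_j$ grows linearly. Finally,
$$f(x_k)-f(x^*)\ge\tfrac14\|x_k-x^*\|^2\ge t_k^2/16\ge\exp(-C_d\,\rho^k)$$
for a suitable $C_d$. ∎
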